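# Policy Learning with an Exact Compliance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a policymaker (PM) who offers a voluntary treatment under a budget and knows neither the risk preferences of the target population nor its outcome distributions. We show that she can make acceptance a dominant strategy, exactly and at every sample size. She withholds a few offers and promises each participant a top-up toward the outcome of the equally ranked control. The expected payment converges to the least amount that would suffice if the distributions were known. We determine the minimax cost of not knowing them, over all sequential and randomized schemes. For $N$ people in $J$ equal groups, it is of order $(J/N)^{1/3}$ per person. With $d$ continuous covariates, smoothness $\beta$, and marginal utilities that vary by a factor of at most $L$, it is of order $N^{-\beta/(3\beta+d)}+(\log L/N)^{\beta/(2\beta+d)}$, capped at one. In a large target population, the scheme learns the maximin policy at the optimal rate. The same construction gives the cheapest randomized trial in which no subject prefers one arm to another.

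Key words: Policy learning; Almost stochastic dominance; Compliance guarantee; Minimax rates

JEL Classification: C14, C21, C44, D81, D82

## 1. Introduction

A treatment policy is usually an offer that people may decline. An experiment tells the policymaker (PM) what the treatment does, but may say little about who will take it in a new population. Chan, Marmer, and Song (2025), hereafter CMS, address this problem by asking for a *compliance guarantee*: an offer should be accepted under every utility function in a large class. Their maximin policy serves the groups whose treated outcome almost stochastically dominates their untreated outcome, in order of returns to treatment.

That guarantee requires the PM to know the outcome distributions. The estimated policy of CMS can make offers to groups that violate dominance, as their simulations show. Their error bound also involves the concentration of a violation index, and it does not vanish when a positive share of groups satisfies exact dominance. A better estimator would not restore the guarantee. We show below that no offer whose terms are fixed from a finite sample can provide it at a nontrivial cost. Moreover, even with known distributions, a small downside risk excludes a group however large its return.

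In this paper, we obtain an exact guarantee by attaching a *warranty* to the offer. The PM withholds the treatment from a few members of each group. After outcomes are realized, she compares each participant with the control of the same rank and pays part or all of any shortfall. A participant's rank is uniformly distributed, so the outcome he is matched with has exactly the distribution of his own untreated outcome. Sampling error then affects what the PM pays, but not whether he wants to accept.

We establish three sets of results. First, the warranty makes acceptance a dominant strategy, even when beliefs are mistaken and nothing transfers from the source population. Among rules accepted under all symmetric beliefs, it is the cheapest for every pair of realized outcome distributions (Theorem 3.1). Its cost converges to an explicit *price of compliance* that no voluntary mechanism can undercut.

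Second, and this is the main result, we find the minimax *overhead* of a guarantee, which is the share of people withheld plus the payments above that price (Theorems 3.2 and 3.3). The lower bounds allow sequential assignment, concealed randomization, and unbounded payments. The overhead has a cube-root rate, where known risk neutrality would permit a square-root rate. With continuous covariates, a guarantee for all increasing utilities has an overhead that does not vanish. However, a bound $L$ on the variation of marginal utility enters only through $\log L$.

Third, we use the warranty for policy learning. The source data are needed only to choose whom to serve, and the regret bound requires no anti-concentration condition (Theorem 3.4). A two-sided warranty secures full compliance in the source experiment itself, which CMS assume (Theorem 3.5).

The approach has limits. Outcomes must be observable, compensable in money, and unaffected by the promise of payment. As in CMS, individuals have no private information about their own outcomes.

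Policy learning has developed from Manski (2004), Kitagawa and Tetenov (2018), and Athey and Wager (2021), with budgets studied by Bhattacharya and Dupas (2012) and Sun et al. (2025). Chen and Xie (2022) and Zhou (2023) learn subsidies and encouragements from observed take-up. Ngo et al. (2021) and Li and Slivkins (2022) induce compliance by controlling information, and Frazier et al. (2014) pay risk-neutral agents to explore. These last three mechanisms use knowledge of the agents' priors, which ours does not need.

Several ingredients have precedents. The utility classes come from Leshno and Levy (2002); see also Müller et al. (2017). Quantile rearrangement as a way to deliver a distribution cheaply goes back to Dybvig (1988), and the preprint *Counterfactual Compensation Policy* (2027) derives transport problems from compensation rules. We therefore claim little novelty for the population formula in Section 2. Paying against a peer's outcome is the idea of yardstick competition (Shleifer, 1985). The BMP Challenge insured farmers against shortfalls relative to a conventionally farmed strip (Agflex, 2011), which resembles our warranty with one participant and one control. Exactness through exchangeability underlies conformal prediction (Vovk et al., 2005) and replica-surrogate matching (Hartline et al., 2015). Zhang et al. (2025) study incentives that hold for all monotone utilities in peer prediction. To our knowledge, the guarantees and optimality results of Section 3 are new.

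Section 2 solves the problem with known distributions. Section 3 removes that knowledge. Section 4 revisits a numerical design of CMS. Proofs are in Appendix A.

## 2. Optimal Treatment Assignments with Warranties

### 2.1. The Policy Objectives

The target population consists of $N$ individuals with observed covariates $x_1,\dots,x_N$. Individual $i$ has potential outcomes $Y_i(0),Y_i(1)\in[0,1]$, measured in money, with CDFs $F_0(\cdot\mid x_i)$ and $F_1(\cdot\mid x_i)$. We write $F$ for the collection of these CDFs.

For $1\le L<\infty$, let $\mathcal H_L$ be the set of functions $u:[0,\infty)\to\mathbf R$ for which there is $\alpha>0$ with

$$\alpha(z'-z)\le u(z')-u(z)\le L\alpha(z'-z)\quad\text{for all } z<z'.$$

Let $\mathcal H_\infty$ be the set of all non-decreasing functions. The parameter $\epsilon$ of CMS corresponds to $L=(2-\epsilon)/\epsilon$.

**Assumption 2.1** (Outcomes and Utilities)**.**

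(i) The pairs $(Y_i(0),Y_i(1))$ are independent across $i$ and are not affected by payments.

(ii) Each individual maximizes the expectation of some $u\in\mathcal H_L$ and accepts when indifferent. He knows $F$ and has no further information about outcomes.

The PM values outcomes by a function $q(y,x)\in[0,1]$ that is non-decreasing in $y$. Define

$$\tau_i:=\mathbf E[q(Y_i(1),x_i)-q(Y_i(0),x_i)].$$

Offering and delivering the treatment to $i$ has a known total cost $c_i\ge\underline c>0$.

A *scheme* assigns a status $D_i\in\{0,1\}$ to each individual and observes $Y_i(D_i)$. It may proceed one person at a time, choosing the next person and his status from past outcomes and random numbers. Hence $D_i$ is independent of $(Y_i(0),Y_i(1))$. At the end, the scheme makes payments $T_i\ge0$ that may depend on everything observed. Its social gain and its expenditure are

$$W:=\frac1N\sum_{i}P\{D_i=1\}\tau_i\quad\text{and}\quad S:=\frac1N\sum_i\big(P\{D_i=1\}c_i+\mathbf E[T_i]\big).$$

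The budget constraint is $S\le B$, where $B>0$. Payments count as a pure cost.

A scheme ***guarantees compliance*** at $F$ if

$$\mathbf E[u(Y_i(D_i)+T_i)]\ge\mathbf E[u(Y_i(0))]\quad\text{for all } i\text{ and all }u\in\mathcal H_L.\tag{2.1}$$

This asks only for consent before assignment, and our lower bounds assume nothing more. The schemes we construct have a stronger property. They make all offers at once and pay only participants, and each person with an offer weakly prefers to accept it whichever others accept. We then say that ***acceptance is dominant***.

### 2.2. The Price of Compliance

Let $F_0,F_1$ be CDFs on $[0,1]$, with quantile functions $Q_0,Q_1$ and the convention $Q(0)=0$. Put $\Delta:=F_1-F_0$ and

$$A^+:=\int[\Delta(y)]^+dy,\qquad A^-:=\int[-\Delta(y)]^+dy.$$

The ***price of compliance*** is

$$p(F_0,F_1):=\big[A^+-A^-/L\big]^+.$$

It is zero exactly when $A^+\le(A^++A^-)/(1+L)$, which is the almost dominance condition of Leshno and Levy (2002).

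Let $s:=p/A^+\in[0,1]$, with $s:=0$ if $A^+=0$. The ***warranty*** pays a participant with outcome $y$ the amount

$$t(y,\xi;F_0,F_1):=s\Big[Q_0\big((1-\xi)F_1(y-)+\xi F_1(y)\big)-y\Big]^+.\tag{2.2}$$

Here $\xi$ is an independent uniform number that breaks ties. The warranty covers the fraction $s$ of the shortfall from the untreated outcome of the same rank.

**Lemma 2.1.** *Let $Y(0)\sim F_0$ and $Y(1)\sim F_1$.*

*(i) There is $u^*\in\mathcal H_L$ with the following property. If $D\in\{0,1\}$ is independent of $(Y(0),Y(1))$, $T\ge0$, and $\mathbf E[u^*(Y(D)+T)]\ge\mathbf E[u^*(Y(0))]$, then $\mathbf E[T]\ge P\{D=1\}\,p(F_0,F_1)$.*

*(ii) The payment $T=t(Y(1),\xi;F_0,F_1)$ has mean $p(F_0,F_1)$, and $\mathbf E[u(Y(1)+T)]\ge\mathbf E[u(Y(0))]$ for all $u\in\mathcal H_L$.*

*(iii) The price is a convex function of $\Delta$ and is 1-Lipschitz in the $L_1$ norm.*

### 2.3. Optimal Policy

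Let $p_i$ be the price at $x_i$, and define

$$V^*:=\max\Big\{\frac1N\sum_ig_i\tau_i:\ g\in[0,1]^N,\ \frac1N\sum_ig_i(c_i+p_i)\le B\Big\}.\tag{2.3}$$

**Theorem 2.1.** *Under Assumption 2.1, every scheme that guarantees compliance and has $S\le B$ satisfies $W\le V^*$. The following policy attains the bound, with acceptance dominant. Rank the individuals with $\tau_i>0$ by $\tau_i/(c_i+p_i)$. Offer them the treatment with the warranty, from the top down, until the list or the budget is exhausted, randomizing the last offer if necessary.*

The upper bound uses (2.1) only at the utilities $u^*$. It therefore also covers mechanisms that offer menus, ask for reports, or tolerate refusals. Thus $V^*$ is the maximin value over all voluntary mechanisms. The CMS value is obtained by adding to (2.3) the constraint that $g_i=0$ whenever $p_i>0$.

## 3. Empirical Implementation

From now on, the PM does not know $F$. One might estimate the warranty from a source sample and post its terms, but this cannot be exact. Suppose that payments depend only on the source sample, the participant's own outcome, and random numbers. Suppose also that, under every $(F_0,F_1)$, any offer made is almost surely acceptable to a risk-neutral person.

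Fix $\gamma\in(0,1)$, and replace $F_0$ by the mixture with weight $\gamma$ on $F_0$ and weight $1-\gamma$ on the outcome 1. Every null set of samples under the mixture is null under $F_0$. Hence, almost surely, any offer has expected income at least $1-\gamma$. Letting $\gamma\downarrow0$, the PM must raise expected income to the highest possible outcome. Without payments, she can never make an offer unless $Y(1)=1$ surely.

The remedy is to base the warranty on outcomes that are realized after acceptance.

### 3.1. An Exact Compliance Guarantee

Consider a *pool* with $m\ge1$ participants and $k\ge1$ controls who received no offer. Let $\hat F_1$ and $\hat F_0$ be the empirical CDFs of their outcomes. The ***rank-matched warranty*** pays a participant with outcome $Y_i$

$$T_i:=t(Y_i,\xi_i;\hat F_0,\hat F_1).\tag{3.1}$$

His own outcome is included in $\hat F_1$. When $L=\infty$, $m=k$, and there are no ties, the rule raises the $r$-th lowest participant to the outcome of the $r$-th lowest control, if that is higher.

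Call a participant's belief *symmetric* if it has two properties:

(a) The joint law of all outcomes in the pool is unchanged by permuting the participants.

(b) His outcome upon refusal has the same law as the outcome of a randomly chosen control.

Under Assumption 2.1, beliefs are symmetric in any pool with a common covariate value. Symmetry also allows common shocks, arbitrary priors over $(F_0,F_1)$, and beliefs that are wrong.

**Theorem 3.1.** *Let $1\le L\le\infty$ and $m,k\ge1$.*

*(i) Every participant with a symmetric belief and $u\in\mathcal H_L$ weakly prefers the treatment with payment (3.1) to refusal.*

*(ii) Given $(\hat F_0,\hat F_1)$, the mean of (3.1) is $p(\hat F_0,\hat F_1)$. Any nonnegative payment rule with property (i) has at least this mean, for every value of $(\hat F_0,\hat F_1)$. Means are taken over the orderings of the participants' outcomes and the random numbers.*

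*(iii) If the outcomes are independent draws from $F_1$ and $F_0$, then*

$$0\le\mathbf E[T_i]-p(F_0,F_1)\le\frac12\sqrt{\frac1m+\frac1k}.$$

Since (i) holds for every $m$, acceptance is dominant. When $L=\infty$, the participant's income first-order dominates his untreated outcome. The guarantee then extends to every preference that respects first-order dominance.

### 3.2. The Minimax Cost of the Guarantee

Suppose that the PM wishes to treat all $N$ individuals. If she knew $F$, she would withhold nobody and pay $p_i$ to individual $i$ on average. We measure the cost of not knowing $F$ by the ***overhead***

$$O(F):=\frac1N\sum_io_i(F),\qquad o_i(F):=P\{D_i=0\}+\big(\mathbf E[T_i]-P\{D_i=1\}p_i\big).$$

The term in parentheses is nonnegative whenever compliance is guaranteed, by Lemma 2.1(i). Other fixed positive weights on the two terms would change only the constants below. For a class $\mathcal F$, define

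$$O^*(\mathcal F):=\inf\ \sup_{F\in\mathcal F}O(F).$$

The infimum is over all schemes that guarantee compliance at every $F\in\mathcal F$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $2\le L\le\infty$, and that the covariates form $J$ groups of equal size. Let $\mathcal F$ be unrestricted. Then*

$$\frac1{100}\Big(\frac JN\Big)^{1/3}\le O^*(\mathcal F)\le3\Big(\frac JN\Big)^{1/3}.$$

*The upper bound holds for any group sizes. It is achieved by the rank-matched warranty, with acceptance dominant.*

In a group of size $M$, the upper bound balances the share $k/M$ of controls against an excess payment of order $k^{-1/2}$. A general scheme might hope to avoid this trade-off by using a large control group only rarely and paying heavily when it does.

Under risk neutrality, that works. Take one group of even size $N$. With probability $\omega=N^{-1/2}$, withhold a random half and pay everyone $(1-\omega/2)[\bar Y_0-\bar Y_1]^+/\omega$, where $\bar Y_0,\bar Y_1$ are the sample means. Otherwise, treat everyone and pay nothing. This guarantees compliance for $L=1$ with overhead at most $1.5N^{-1/2}$.

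Theorem 3.2 shows that every such device fails when marginal utility may vary. We construct distributions under which a cheap guarantee must make small payments often, and nearby distributions under which it must almost never pay. One person's payment is then a test between the two, and a good test requires many controls.

### 3.3. Continuous Covariates

With continuous covariates, no two individuals need have the same outcome distributions. We use $|\cdot|$ for the maximum norm and $\|\cdot\|_\infty$ for the supremum norm.

**Assumption 3.1** (Smoothness)**.** The covariates lie in $[0,1]^d$. For a known $\beta\in(0,1]$, $F$ belongs to the class $\mathcal F_\beta$ defined by

$$\|F_a(\cdot\mid x)-F_a(\cdot\mid x')\|_\infty\le|x-x'|^\beta\quad\text{for }a=0,1\text{ and all }x,x'.$$

**Assumption 3.2** (Spacing)**.** For a constant $C_0$, we have $\#\{j\ne i:|x_j-x_i|\le r\}\le C_0Nr^d$ for all $i$ and $r>0$.

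Assumption 3.2 holds for a regular grid and is used only for the lower bound. Define

$$r_N:=\min\Big\{1,\ N^{-\frac{\beta}{3\beta+d}}+\Big(\frac{\log L}{N}\Big)^{\frac{\beta}{2\beta+d}}\Big\}.$$

Our scheme makes no offers if $r_N=1$. Otherwise, it splits $[0,1]^d$ into cubes of side $1/H$, where $H:=\lceil r_N^{-1/\beta}\rceil$. Put $\eta:=H^{-\beta}$. In a cube with $M\ge1$ individuals, set

$$\ell:=\log(LM)\quad\text{and}\quad k:=\big\lceil M^{2/3}+\sqrt{M\ell}\,\big\rceil.$$

If $k>M/2$, no offers are made in the cube. Otherwise, $k$ individuals are withheld and the rest receive offers.

Suppose that $m$ accept. For participant $i$, let $\hat F_{1,-i}$ be the empirical CDF of the other participants. Define two CDFs on $[0,1]$ by setting, for $0\le y<1$,

$$F_0^-(y):=\Big[\hat F_0(y)-2\eta-\frac\ell k\Big]^+,\qquad F_1^+(y):=\min\Big\{1,\ \hat F_{1,-i}(y)+\eta+\sqrt{\frac{\ell}{m-1}}\Big\},$$

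with $F_1^+(y):=1$ if $m=1$. The payment is

$$T_i:=t(Y_i,\xi_i;F_0^-,F_1^+)+2/M.\tag{3.2}$$

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 3.1 hold with $2\le L\le\infty$.*

*(i) Under this scheme, acceptance is dominant and $O(F)\le Cr_N$ for every $F\in\mathcal F_\beta$. The constant $C\ge1$ depends only on $d$.*

*(ii) Under Assumption 3.2, $O^*(\mathcal F_\beta)\ge c\,r_N$, where $c>0$ depends only on $(\beta,d,C_0)$.*

For $L=\infty$, the overhead does not vanish. A restriction such as almost dominance is therefore necessary in this model. The restriction can be very weak, since $L$ may be as large as $\exp(N^{\beta/(3\beta+d)})$ without changing the rate.

### 3.4. Estimation of Optimal Policy

The source sample is used to decide whom to serve. Let $\tilde F_a(\cdot\mid x)$, $a=0,1$, be any CDFs on $[0,1]$ computed from it. Define

$$\nu:=\frac1N\sum_i\sum_{a=0,1}\|\tilde F_a(\cdot\mid x_i)-F_a(\cdot\mid x_i)\|_\infty.$$

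This error includes any failure of transferability.

The *estimated policy* has two steps. It first applies the ranking of Theorem 2.1 with $\tilde F$ in place of $F$, dropping the randomized last offer. It then runs the scheme of Theorem 3.2 or 3.3 on the selected individuals, keeping the same groups or cubes. Let $\bar O$ denote $3(J/N)^{1/3}$ in the first case and $Cr_N$ in the second.

**Theorem 3.4.** *Suppose that the conditions of Theorem 3.2 or Theorem 3.3(i) hold.*

*(i) For every realization of the source sample, acceptance is dominant under the estimated policy, and*

$$V^*-W\le(2+1/\underline c)\,\nu+2\bar O\quad\text{and}\quad S\le B+\nu+\bar O.$$

*(ii) Let $F\in\mathcal F_\beta$. Suppose that the source sample has $n$ i.i.d. observations with the same $F$, treatment assigned by a fair coin, and a covariate density bounded below by $\underline f>0$. Then histogram estimators give $\mathbf E[\nu]\le C'n^{-\beta/(2\beta+d)}$, where $C'$ depends only on $(d,\underline f)$.*

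*(iii) In the setting of (ii), let $q(y,x)=y$ and $c_i=B=1$, and let the source covariates be uniform. Any rule that assigns treatment before target outcomes are observed satisfies*

$$\sup_{F\in\mathcal F_\beta}\mathbf E[V^*-W]\ge c'n^{-\beta/(2\beta+d)},$$

*even if it can impose treatment. The constant $c'>0$ depends only on $(\beta,d)$.*

Thus the estimated policy has the optimal regret rate whenever $r_N$ is at most of order $n^{-\beta/(2\beta+d)}$. This covers the usual case of a target population much larger than the experiment. In the opposite case, a very large and fully transferable source sample might reduce the overhead, and we do not claim optimality.

To meet the budget with a given confidence, the PM can first reduce $B$ by $\bar O$ plus a confidence bound for $\nu$.

### 3.5. Compliance in the Source Experiment

Consider a trial with arms $a=0,\dots,K$ of fixed positive sizes. Outcomes are independent, with CDF $F_a$ in arm $a$. A payment rule gives nonnegative payments with finite means, based on all outcomes and on random numbers.

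The rule provides ***equipoise*** if, for every $(F_0,\dots,F_K)$ and every $u\in\mathcal H_L$, the expected utility of a randomly chosen member of an arm is the same in all arms. No subject then wishes to change arms, whatever his prior over $(F_0,\dots,F_K)$.

Let $\hat F_a$ and $\hat Q_a$ be the empirical CDFs and quantile functions. A subject in arm $a$ with outcome $y$ has rank $U:=(1-\xi)\hat F_a(y-)+\xi\hat F_a(y)$. The *two-sided warranty* raises his income to $\max_b\hat Q_b(U)$.

**Theorem 3.5.** *Let $1<L\le\infty$. The two-sided warranty provides equipoise, and its income distribution first-order dominates every $F_a$. Given the empirical CDFs, its mean payment in arm $a$ is*

$$\int_0^1\Big(\hat F_a(y)-\min_b\hat F_b(y)\Big)dy.$$

*Every rule that provides equipoise has at least this conditional mean payment, in every arm and for every value of the empirical CDFs.*

With two equal arms, the exact cost of equipoise per subject is half the Wasserstein distance $\int|\hat F_1-\hat F_0|$ between the two samples.

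## 4. Numerical Illustration

We use Model B of CMS, with $L=\infty$, $q(y,x)=y$, and $B=0.1$. The results of Section 2 apply after a change of units.

In this design, $X$ is uniform on $[0,1]$, $Y(0)$ is uniform on $[1.2,1.4]$, and the cost is $1-0.5x$. Put $v:=x^2/(x^2+(1-x)^2)$. The treated outcome is normal with mean $1.8+0.05v$ and scale $0.7\cos^2(v-1)$, truncated at two scale units from the mean. Returns increase with $x$, but dominance holds only for $x\le0.294$.

CMS report that about 69 percent of individuals at $x=1$ refuse a plain offer. At this value the two quantile functions cross at rank $0.175$, so the warranty pays only the lowest 17.5 percent of participants. Its price is $0.049$, against a treatment cost of $0.5$.

The table compares the population solutions. The figures are rounded and exclude the overhead.

| Policy | Covariates served | Social gain |
|---|---|---|
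| CMS maximin policy | $[0.181,\,0.294]$ | 0.057 |
| Warranty policy (Theorem 2.1) | $[0.831,\,1]$ | 0.093 |
| Mandatory treatment | $[0.817,\,1]$ | 0.101 |

Both voluntary policies have full take-up. The CMS policy attains about 57 percent of the gain from mandatory treatment, and the warranty policy attains about 92 percent.

## Appendix A. Proofs

We use four standard facts.

**(F1)** If $Y$ has CDF $G$ and quantile function $Q$, and $\xi$ is an independent uniform variable, then $U:=(1-\xi)G(Y-)+\xi G(Y)$ is uniform and $Q(U)=Y$ almost surely (Rüschendorf, 2009).

**(F2)** The Kolmogorov statistic $K_n$ of $n$ independent uniform variables satisfies $P\{K_n>v\}\le2e^{-2nv^2}$ (Massart, 1990). Hence $\mathbf E[K_n]\le2/\sqrt n$. Independent variables $Y_j$ with CDFs $G_j$ can be represented so that $\mathbf 1\{Y_j\le y\}=\mathbf 1\{U_j\le G_j(y)\}$, with $U_j$ independent and uniform. If $\|G_j-G\|_\infty\le\eta$ for all $j$, their empirical CDF is therefore within $\eta+K_n$ of $G$.

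**(F3)** If $f:[0,1]\to[0,1]$ is non-decreasing, then $|\int f\,dG-\int f\,dG'|\le\|G-G'\|_\infty$.

**(F4)** Let $P,P'$ be the laws of a scheme's observations and random numbers under two models with the same treated distributions. The chain rule for Kullback-Leibler divergence (see Lattimore and Szepesvári, 2020, Lemma 15.1) gives

$$\mathrm{KL}(P\|P')=\sum_jP\{D_j=0\}\,\mathrm{KL}\big(F_0(\cdot\mid x_j)\,\|\,F_0'(\cdot\mid x_j)\big).$$

For a statistic $\phi\in[0,1]$, Pinsker's inequality and data processing give

$$|\mathbf E\phi-\mathbf E'\phi|\le\sqrt{\mathrm{KL}(P\|P')/2}\quad\text{and}\quad\mathbf E\phi\cdot\log\frac1{\mathbf E'\phi}\le\mathrm{KL}(P\|P')+\log2.$$

**Proof of Lemma 2.1:** (i) Let $u^*$ have slope 1 on $\{\Delta>0\}$ and slope $1/L$ elsewhere. Then $u^*\in\mathcal H_L$ is 1-Lipschitz. Integration by parts gives $\mathbf E[u^*(Y(0))-u^*(Y(1))]=A^+-A^-/L$. Therefore

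$$\mathbf E[T]\ge\mathbf E[u^*(Y(D)+T)-u^*(Y(D))]\ge P\{D=1\}(A^+-A^-/L).$$

Also $\mathbf E[T]\ge0$, which proves the claim.

(ii) By (F1), the income is $Z=Q_1(U)+s[Q_0(U)-Q_1(U)]^+$ with $U$ uniform. Fubini's theorem gives $\int[Q_0-Q_1]^+=A^+$ and $\int[Q_1-Q_0]^+=A^-$. Hence $\mathbf E[T]=sA^+=p$, and $(1-s)A^+\le A^-/L$.

If $L=\infty$, then $Z\ge Q_0(U)$ almost surely, and $Q_0(U)\sim F_0$. If $L<\infty$, scale $u$ to have slopes in $[1,L]$. Then

$$\mathbf E[u(Z)-u(Q_0(U))]\ge A^--L(1-s)A^+\ge0.$$

(iii) We have $p=\max\{0,\max_w\int w\Delta\}$, where $w$ ranges over measurable functions with values in $[1/L,1]$. Both properties follow. ■

**Proof of Theorem 2.1:** Put $g_i:=P\{D_i=1\}$. Lemma 2.1(i) gives $\mathbf E[T_i]\ge g_ip_i$. Thus $g$ is feasible in (2.3), and $W\le V^*$.

Under the stated policy, Lemma 2.1(ii) shows that each offer is accepted and costs $c_i+p_i$ in expectation. Let $\rho$ be the ratio of the last person served, or zero if the budget is slack. The policy maximizes $\sum_ig_i(\tau_i-\rho(c_i+p_i))$ term by term, and it exhausts the budget when $\rho>0$. It therefore solves (2.3). ■

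**Proof of Theorem 3.1:** (i) By property (a), the conditional CDF of $Y_i$ given $(\hat F_0,\hat F_1)$ is $\hat F_1$. Lemma 2.1(ii), applied conditionally, gives

$$\mathbf E[u(Y_i+T_i)\mid\hat F_0,\hat F_1]\ge\int u\,d\hat F_0.$$

By property (b), the mean of the right-hand side is the expected utility of refusal.

(ii) The same application gives the conditional mean. For the converse, fix outcome vectors for the participants and the controls. Consider the belief under which the controls have the given outcomes, the participants have a uniformly random permutation of theirs, and refusal yields a draw from $\hat F_0$. This belief is symmetric. Lemma 2.1(i), with $D=1$ and the pair $(\hat F_0,\hat F_1)$, gives the bound.

(iii) For each $y$, the difference $\hat F_1(y)-\hat F_0(y)$ has mean $\Delta(y)$ and variance at most $(1/m+1/k)/4$. Apply Lemma 2.1(iii), using Jensen's inequality for the lower bound. ■

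Lemma A.1 below is used for the lower bounds in Theorems 3.2 and 3.3. Let $\sigma>0$ be such that $1/(2\sigma)$ is an integer. Write $\delta_y$ for the point mass at $y$. For $0\le\psi\le\sigma$, define the probability measures

$$G_1:=\frac{\delta_0+\delta_1}4+\sigma\sum_{j=1}^{1/(2\sigma)}\delta_{(2j-1)\sigma},\qquad G_0^\psi:=\frac{\delta_0+\delta_1}4+\sigma\sum_{j=1}^{1/(2\sigma)}\delta_{2j\sigma}+\psi(\delta_0-\delta_1).$$

Partition the population into cells of at most $M$ individuals, and fix numbers $\psi_i\in[0,\sigma]$. Call $i$ *inner* if $\psi_i=\sigma$. Let $\theta$ assign a value $\theta_{\mathcal C}\in\{0,1\}$ to each cell $\mathcal C$. In the model $F^\theta$, individual $i\in\mathcal C$ has treated distribution $G_1$ and untreated distribution $G_0^{\theta_{\mathcal C}\psi_i}$.

**Lemma A.1.** *Let $L\ge2$, and suppose that a share of at least $\pi$ of the individuals is inner. If a scheme guarantees compliance and has overhead at most $\gamma\sigma$ at every $F^\theta$, then*

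$$\pi/2\le6\gamma+\sqrt{8M\sigma^3\gamma}.$$

**Proof:** Let $\Lambda:=\bigcup_{j=1}^{1/(2\sigma)}[(2j-1)\sigma,2j\sigma)$, a set of length $1/2$. For the pair $(G_0^\psi,G_1)$, we have $\Delta=\sigma\mathbf 1_\Lambda-\psi$ on $[0,1)$. The price is thus $\sigma/2$ at $\psi=0$ and zero at $\psi=\sigma$.

Fix an inner $i\in\mathcal C$. Take $\theta$ and $\theta'$ that differ only in that $\theta_{\mathcal C}=0$ and $\theta'_{\mathcal C}=1$. Primes refer to $\theta'$. We show that $\phi:=\min\{T_i,\sigma\}/\sigma$ separates the two models.

Under $\theta'$ the price is zero, so $\mathbf E'\phi\le o_i'/\sigma$.

Under $\theta$, put $w:=P\{D_i=0\}$ and $e:=\mathbf E[T_i]-(1-w)\sigma/2$, so that $o_i=w+e$. Let $u\in\mathcal H_2$ have slope 1 on $\Lambda$ and slope $1/2$ elsewhere. An interval of length $v$ meets $\Lambda$ in a set of length at most $(v+\sigma)/2$. Hence

$$u(y+v)-u(y)\le v-[v-\sigma]^+/4.$$

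Since $\mathbf E[u(Y_i(0))-u(Y_i(1))]=\sigma/2$, condition (2.1) gives

$$\mathbf E[T_i]-\tfrac14\mathbf E[T_i-\sigma]^+\ge(1-w)\sigma/2.$$

That is, $\mathbf E[T_i-\sigma]^+\le4e$. Therefore

$$\mathbf E\phi=\frac{\mathbf E[T_i]-\mathbf E[T_i-\sigma]^+}{\sigma}\ge\frac{1-w}2-\frac{3e}\sigma\ge\frac12-\frac{3o_i}\sigma.$$

Every $G_0^\psi$ has mass at least $1/4$ at both 0 and 1. The divergence between any two of them is at most their chi-squared distance, which is at most $8\sigma^2$. By (F4) and $P\{D_j=0\}\le o_j$,

$$\frac12\le\frac{3(o_i+o_i')}\sigma+2\sigma\Big(\sum_{j\in\mathcal C}o_j\Big)^{1/2}.$$

Let $\bar o_j$ be the average of $o_j(F^\theta)$ over all $\theta$. Averaging over the coordinates other than $\theta_{\mathcal C}$ gives

$$\frac12\le\frac{6\bar o_i}\sigma+2\sigma\Big(2\sum_{j\in\mathcal C}\bar o_j\Big)^{1/2}.$$

Sum over inner $i$, extend the sum on the right to all $i$, and divide by $N$. Jensen's inequality and $N^{-1}\sum_j\bar o_j\le\gamma\sigma$ yield $\pi/2\le6\gamma+2\sigma\sqrt{2M\gamma\sigma}$. ■

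**Proof of Theorem 3.2:** For the upper bound, consider a group of size $M$. If $M\le27$, make no offers. The total overhead of the group is then $M\le3M^{2/3}$.

If $M>27$, withhold $k=\lceil M^{2/3}\rceil\le M/2$ individuals and use (3.1). By Theorem 3.1, acceptance is dominant, and the total overhead is at most $k+M/\sqrt{2k}\le3M^{2/3}$. Summing over groups and using concavity gives at most $3J^{1/3}N^{2/3}$.

For the lower bound, apply Lemma A.1 with the groups as cells, $M=N/J$, $\sigma=1/(2\lceil M^{1/3}\rceil)$, and $\psi_i=\sigma$ for all $i$. Then $8M\sigma^3\le1$, so $1/2\le6\gamma+\sqrt\gamma$. This forces $\gamma\ge1/25$. Finally, $\sigma\ge M^{-1/3}/4$. ■

**Proof of Theorem 3.3(i):** The case $r_N=1$ is immediate, so let $r_N<1$ and hence $L<\infty$. Fix a participant $i$ and any set of other participants in his cube. Write $F_0,F_1$ for his own CDFs. All CDFs in the cube are within $\eta$ of the corresponding one of these, and $Y_i$ is independent of $(F_0^-,F_1^+)$.

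Put $z(y,\xi):=y+t(y,\xi;F_0^-,F_1^+)$. This is a convex combination of $y$ and the maximum of $y$ and a non-decreasing function of $y$ with values in $[0,1]$. Hence $z$ is non-decreasing in $y$ and takes values in $[0,1]$.

*Step 1: Acceptance.* Scale $u$ to have slopes in $[1,L]$. By (F2), the event $\{F_1\le F_1^+\}$ fails with probability at most $2e^{-2\ell}\le e^{-\ell}$. On this event, monotonicity of $z$ and Lemma 2.1(ii) give

$$\mathbf E[u(z(Y_i,\xi_i))\mid F_0^-,F_1^+]\ge\iint u(z(y,\xi))\,dF_1^+(y)\,d\xi\ge\int u\,dF_0^-.$$

Off the event, the left-hand side is at least $\int u\,dF_0^--L$.

Next, fix $y\in[0,1)$. In the representation of (F2),

$$\hat F_0(y)\le\frac1k\sum_j\mathbf 1\{U_j\le F_0(y)\}+\frac Rk,$$

where $R$ counts the $U_j$ in $(F_0(y),F_0(y)+\eta]$. Since $R/k\le1$,

$$F_0^-(y)\le\frac1k\sum_j\mathbf 1\{U_j\le F_0(y)\}+\mathbf 1\{R>2k\eta+\ell\}.$$

We have $\mathbf E[e^R]\le e^{2k\eta}$, so Markov's inequality gives $\mathbf E[F_0^-(y)]\le F_0(y)+e^{-\ell}$. Integration by parts then gives

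$$\mathbf E\int u\,dF_0^-\ge\int u\,dF_0-Le^{-\ell}.$$

Combining the two bounds, $\mathbf E[u(z(Y_i,\xi_i))]\ge\int u\,dF_0-2/M$. The additional payment $2/M$ in (3.2) raises utility by at least $2/M$. Hence $i$ accepts.

*Step 2: Overhead.* Let everyone accept, so that $m-1\ge M/4$. Apply (F3) to $z(\cdot,\xi)$ and to the identity function. Together with Lemma 2.1(ii) and (iii), this gives

$$\begin{aligned}\mathbf E[T_i\mid F_0^-,F_1^+]&\le p(F_0^-,F_1^+)+2\|F_1^+-F_1\|_\infty+2/M\\&\le p_i+\|F_0^--F_0\|_\infty+3\|F_1^+-F_1\|_\infty+2/M.\end{aligned}$$

By (F2), the means of the two norms are at most

$$3\eta+\frac\ell k+\frac2{\sqrt k}\quad\text{and}\quad2\eta+\frac{\sqrt\ell+2}{\sqrt{m-1}}.$$

Now use $\ell/k\le\sqrt{\ell/M}$, $k^{-1/2}\le M^{-1/3}$, and $\sqrt{M\log M}\le2M^{2/3}$. After adding the $k$ controls, the total overhead of the cube is at most a universal multiple of

$$M\eta+M^{2/3}+\sqrt{M\log L}.\tag{A.1}$$

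The same bound holds in a cube without offers, because there $M<2k$.

Summing over the $H^d$ cubes and using concavity, $O(F)$ is at most a universal multiple of

$$H^{-\beta}+(H^d/N)^{1/3}+(H^d\log L/N)^{1/2}.$$

We have $H^{-\beta}\le r_N$ and $H^d\le2^dr_N^{-d/\beta}$. The definition of $r_N$ gives $1/N\le r_N^{3+d/\beta}$ and $\log L/N\le r_N^{2+d/\beta}$. Each of the three terms is therefore at most $2^{d/2}r_N$. ■

**Proof of Theorem 3.3(ii):** Fix a scheme that guarantees compliance on $\mathcal F_\beta$. We treat the two terms of $r_N$ separately.

*Step 1: The first term.* Let $\sigma:=1/(2\lceil N^{\beta/(3\beta+d)}\rceil)$ and $h:=\sigma^{1/\beta}$. Tile $\mathbf R^d$ by cubes of side $4h$, and define

$$\psi(x):=\min\{\sigma,\ \operatorname{dist}(x,\text{faces of the tiling})^\beta\}.\tag{A.2}$$

Under a uniformly random shift of the tiling, each point has $\psi(x)=\sigma$ with probability $2^{-d}$. We can thus choose a shift for which a share of at least $2^{-d}$ of the individuals is inner, where $\psi_i:=\psi(x_i)$.

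Within a cube, $|\psi(x)-\psi(x')|\le|x-x'|^\beta$. For points in different cubes, both $\psi(x)$ and $\psi(x')$ lie in $[0,|x-x'|^\beta]$. Hence every $F^\theta$ belongs to $\mathcal F_\beta$.

We have $Nh^d\le\sigma^{-3}$. By Assumption 3.2, a cube contains at most $(1+4^dC_0)\sigma^{-3}$ individuals. Lemma A.1 then bounds $\gamma$ below by a positive constant depending on $(d,C_0)$. Thus

$$O^*(\mathcal F_\beta)\ge c_1N^{-\beta/(3\beta+d)}.\tag{A.3}$$

*Step 2: Models for the second term.* If $\log L\le N^{\beta/(3\beta+d)}$, the second term of $r_N$ is at most the first, and (A.3) suffices. It also suffices when $N$ is below any fixed $N_0(\beta,d)$. Otherwise, define

$$\lambda:=\min\{\log L,N\}\ge N^{\beta/(3\beta+d)},\qquad\omega:=\tfrac12(\lambda/N)^{\beta/(2\beta+d)},$$

and now let $h:=\omega^{1/\beta}$. Choose $\gamma>0$ with $\gamma+\gamma C_0+2\sqrt{\gamma C_0}\le1/6$. Suppose that the overhead is at most $\gamma\omega$ throughout $\mathcal F_\beta$. We derive a contradiction.

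In the null model $P_0$, all potential outcomes are independent, and each equals 0 with probability $\omega$ and 1 otherwise. All prices are zero. The model $P_i$ differs only in that

$$P_i\{Y(0)=0\mid x\}=\min\{\omega,|x-x_i|^\beta\}.$$

These models belong to $\mathcal F_\beta$. Under $P_i$, individual $i$ has $Y_i(0)=1$ surely.

For $0<f\le\omega$, the divergence of Bernoulli$(\omega)$ from Bernoulli$(f)$ is at most $\omega\log(\omega/f)$. Thus a control $j\ne i$ contributes a divergence of at most

$$\kappa_{ij}:=\omega\big[\log(h/|x_i-x_j|)\big]^+.$$

Assumption 3.2 gives $\#\{i\ne j:\kappa_{ij}>\omega v\}\le C_0Nh^de^{-v}$ for $v>0$. Put $\mu:=C_0Nh^d\omega$. Integrating over $v$, and using the definition of $\omega$, we obtain

$$\sum_{i\ne j}\kappa_{ij}\le\mu,\qquad\sum_{i\ne j}\kappa_{ij}^2\le2\omega\mu,\qquad\omega\mu\le C_0\lambda.$$

*Step 3: Choice of an individual.* Let $E_i:=\{Y_i(1)=0,\ Y_i(0)=1\}$. Then $P_0(E_i)\ge\omega/2$ and $P_i(E_i)=\omega$. Conditioning on $E_i$ only fixes the outcomes of $i$. By (F4), the divergence of $P_0(\cdot\mid E_i)$ from $P_i(\cdot\mid E_i)$, for the scheme's observations and random numbers, is at most

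$$\mathcal K_i:=\sum_{j\ne i}P_0\{D_j=0\mid E_i\}\,\kappa_{ij}.$$

Put $w_j:=P_0\{D_j=0\}$ and $R_j:=\sum_{i\ne j}\kappa_{ij}\mathbf 1_{E_i}/P_0(E_i)$. The events $E_i$ are independent, so under $P_0$ the variable $R_j$ has mean at most $\mu$ and variance at most $4\mu$. The Cauchy-Schwarz inequality gives

$$\sum_i\mathcal K_i=\sum_j\mathbf E_0[(1-D_j)R_j]\le\sum_j\big(w_j\mu+2\sqrt{w_j\mu}\big).$$

The overhead bound at $P_0$ says that $N^{-1}\sum_j(w_j+\mathbf E_0[T_j])\le\gamma\omega$. Using Jensen's inequality and $\lambda\ge1$,

$$\frac1N\sum_i\Big(\frac{w_i+\mathbf E_0[T_i]}\omega+\frac{\mathcal K_i}\lambda\Big)\le\gamma+\gamma C_0+2\sqrt{\gamma C_0}\le\frac16.$$

Hence some $i$ has both $w_i+\mathbf E_0[T_i]\le\omega/6$ and $\mathcal K_i\le\lambda/6$.

*Step 4: This individual refuses under $P_i$.* Let $\phi:=D_i[1-T_i]^+$. Since $\phi\ge1-(1-D_i)-T_i$ and $P_0(E_i)\ge\omega/2$, we have $\mathbf E_0[\phi\mid E_i]\ge2/3$. By (F4),

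$$\mathbf E_i[\phi\mid E_i]\ge2^{-3/2}e^{-\lambda/4}.$$

The income $Z_i:=Y_i(D_i)+T_i$ satisfies $[1-Z_i]^+\ge\phi\mathbf 1_{E_i}$ and $[Z_i-1]^+\le T_i$. The overhead bound at $P_i$ gives $\mathbf E_i[T_i]\le1+N\gamma\omega\le2N$.

Apply (2.1) under $P_i$ to $u(z):=e^\lambda\min\{z,1\}+[z-1]^+$, which belongs to $\mathcal H_L$. This gives

$$2^{-3/2}\omega e^{3\lambda/4}\le e^\lambda\,\mathbf E_i[1-Z_i]^+\le\mathbf E_i[Z_i-1]^+\le2N.$$

Since $\omega\ge1/(2N)$, it follows that $e^{3\lambda/4}\le12N^2$. This contradicts $\lambda\ge N^{\beta/(3\beta+d)}$ for $N\ge N_0(\beta,d)$.

Therefore $O^*(\mathcal F_\beta)\ge\gamma\omega$. Together with (A.3), this proves the result. ■

**Proof of Theorem 3.4:** (i) The proofs of dominant acceptance apply to any selected set $I$. The bounds $3M^{2/3}$ and (A.1) increase with $M$, so $N^{-1}\sum_{i\in I}o_i\le\bar O$.

By (F3) and Lemma 2.1(iii), the average absolute errors in the estimated $\tau_i$ and in the estimated $p_i$ are each at most $\nu$. Hence

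$$S\le N^{-1}\sum_{i\in I}(c_i+p_i)+\bar O\le B+\nu+\bar O.$$

If $g^*$ solves (2.3), then $g^*B/(B+\nu)$ is feasible for the estimated program. Since $V^*\le B/\underline c$, the estimated optimal value is at least $V^*-\nu/\underline c-\nu$. Dropping the last offer loses at most $1/N\le\bar O$. Returning to the true $\tau_i$ loses at most $\nu$, and withholding loses at most $\bar O$.

(ii) Split $[0,1]^d$ into $H_n^d$ equal cubes, and use the empirical CDF of each arm in each cube. Use any CDF when there are no observations. The number $n'$ of observations in a given arm and cube is binomial, with success probability $\pi_n\ge\underline fH_n^{-d}/2$. By (F2), each expected error is at most

$$H_n^{-\beta}+3\,\mathbf E[(1+n')^{-1/2}]\le H_n^{-\beta}+3(n\pi_n)^{-1/2}.$$

Take $H_n=\lceil n^{1/(2\beta+d)}\rceil$.

(iii) We use Assouad's argument. Take (A.2) with $\sigma=c_2n^{-\beta/(2\beta+d)}\le1/2$, $h=\sigma^{1/\beta}$, and a shift that makes a share of at least $2^{-d}$ inner. Let $Y(0)$ be Bernoulli$(1/2)$. In cube $\mathcal C$, let $Y(1)$ be Bernoulli$((1+\theta_{\mathcal C}\psi(x))/2)$, where $\theta_{\mathcal C}=\pm1$. These models belong to $\mathcal F_\beta$.

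The price is zero wherever $\tau_i\ge0$, so $V^*=N^{-1}\sum_i[\tau_i]^+$. Changing one sign changes the law of the source sample by a divergence of at most $6n(4h)^d\sigma^2$. This is at most $1/2$ when $c_2$ is small.

Draw the signs uniformly. By Pinsker's inequality, each inner individual is misassigned with probability at least $1/4$, at a loss of $\sigma/2$. The average regret is thus at least $2^{-d}\sigma/8$. ■

**Proof of Theorem 3.5:** Condition on $\hat{\mathbf F}:=(\hat F_0,\dots,\hat F_K)$. By (F1), the rank $U$ of a random member of arm $a$ is uniform, and his outcome is $\hat Q_a(U)$. His payment is therefore nonnegative. His income has conditional CDF $\min_b\hat F_b$, which does not depend on $a$. This proves equipoise and the formula for the mean payment. Dominance follows from $\mathbf E[\min_b\hat F_b]\le F_a$.

Now take any rule that provides equipoise, and let $L':=\min\{L,2\}$. The functions $z$ and $z+(L'-1)\min\{z,v\}$ belong to $\mathcal H_L$ for every $v\ge0$. Thus the mean of $\min\{Z,v\}$, where $Z$ is income, is the same in all arms. It follows that the income distributions are equal across arms, for every $(F_0,\dots,F_K)$.

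Let $G_a(\cdot\mid\hat{\mathbf F})$ be the income CDF of a random member of arm $a$, averaged over within-arm orderings and random numbers. This is the conditional CDF given $\hat{\mathbf F}$, and it does not depend on $(F_0,\dots,F_K)$. Fix a finite set of outcome values. For all distributions supported on this set, and all $a,b,z$,

$$\sum_{\hat{\mathbf F}}P\{\hat{\mathbf F}\}\big(G_a(z\mid\hat{\mathbf F})-G_b(z\mid\hat{\mathbf F})\big)=0.$$

The probabilities $P\{\hat{\mathbf F}\}$ are positive multiples of distinct monomials, all of the same degree in the probabilities of each arm. They are therefore linearly independent, which is the usual completeness of the multinomial family. Hence $G_a(\cdot\mid\hat{\mathbf F})=G_b(\cdot\mid\hat{\mathbf F})$. Every sample has finite support, so this holds for every $\hat{\mathbf F}$.

Call the common CDF $G$. Payments are nonnegative, so $G\le\hat F_b$ for every $b$. The conditional mean payment in arm $a$ is then

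$$\int_0^\infty(\hat F_a-G)\ge\int_0^1\big(\hat F_a-\min_b\hat F_b\big).\qquad■$$

## References

AGFLEX, INC. (2011): "Improving Conservation and Ag Economics with Water Quality Credit Trading and the BMP Challenge," Final Report, USDA NRCS Conservation Innovation Grant 68-3A75-6-114.

ATHEY, S. AND S. WAGER (2021): "Policy Learning with Observational Data," *Econometrica*, 89, 133–161.

BHATTACHARYA, D. AND P. DUPAS (2012): "Inferring Welfare Maximizing Treatment Assignment Under Budget Constraints," *Journal of Econometrics*, 167, 168–196.

CHAN, T., V. MARMER, AND K. SONG (2025): "Policy Learning with Compliance Guarantee," Working Paper, University of British Columbia.

CHEN, Y.-C. AND H. XIE (2022): "Personalized Subsidy Rules," *arXiv:2202.13545*.

*Counterfactual Compensation Policy* (2027): *arXiv:2612.45613*.

DYBVIG, P. H. (1988): "Distributional Analysis of Portfolio Choice," *Journal of Business*, 61, 369–393.

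FRAZIER, P., D. KEMPE, J. KLEINBERG, AND R. KLEINBERG (2014): "Incentivizing Exploration," *Proceedings of the ACM Conference on Economics and Computation*, 5–22.

HARTLINE, J. D., R. KLEINBERG, AND A. MALEKIAN (2015): "Bayesian Incentive Compatibility via Matchings," *Games and Economic Behavior*, 92.

KITAGAWA, T. AND A. TETENOV (2018): "Who Should be Treated? Empirical Welfare Maximization Methods for Treatment Choice," *Econometrica*, 86, 591–616.

LATTIMORE, T. AND C. SZEPESVÁRI (2020): *Bandit Algorithms*, Cambridge University Press.

LESHNO, M. AND H. LEVY (2002): "Preferred by 'All' and Preferred by 'Most' Decision Makers: Almost Stochastic Dominance," *Management Science*, 48, 1074–1085.

LI, Y. AND A. SLIVKINS (2022): "Exploration and Incentivizing Participation in Randomized Trials," *arXiv:2202.06191*.

MANSKI, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72, 1221–1246.

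MASSART, P. (1990): "The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

MÜLLER, A., M. SCARSINI, I. TSETLIN, AND R. L. WINKLER (2017): "Between First- and Second-Order Stochastic Dominance," *Management Science*, 63, 2933–2947.

NGO, D., L. STAPLETON, V. SYRGKANIS, AND Z. S. WU (2021): "Incentivizing Compliance with Algorithmic Instruments," *arXiv:2107.10093*.

RÜSCHENDORF, L. (2009): "On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process," *Journal of Statistical Planning and Inference*, 139, 3921–3927.

SHLEIFER, A. (1985): "A Theory of Yardstick Competition," *RAND Journal of Economics*, 16, 319–327.

SUN, H., E. MUNRO, G. KALASHNOV, S. DU, AND S. WAGER (2025): "Treatment Allocation under Uncertain Costs," *arXiv:2103.11066*.

VOVK, V., A. GAMMERMAN, AND G. SHAFER (2005): *Algorithmic Learning in a Random World*, Springer.

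ZHANG, Y., S. XU, D. PENNOCK, AND G. SCHOENEBECK (2025): "Stochastically Dominant Peer Prediction," *arXiv:2506.02259*.

ZHOU, A. (2023): "Mind the Gap: Optimal and Equitable Encouragement Policies," *arXiv:2309.07176*.
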